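# Correctness from Repeated Agreement: Sharp Error Laws for Lipschitz-Forced Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selective classifiers that predict only where all Lipschitz-consistent heads agree. Such a certificate shows that a label is forced, but the label may still be wrong. We ask whether a label forced separately by $t$ labeled centers deserves more trust than a label forced by one.

For randomly queried labels, the expected fraction of points that are forced $t$ times and wrong is at most $1/t$. This holds for every pool, labeling and trained head, with no calibration set. The constant $1$ is optimal, and the bound has a high-probability form. If the Lipschitz constants are overstated by any factor $s>1$, the limiting error is at most $1+1/t$ times the Bayes risk, in every separable metric space. In Hilbert space we find the exact worst-case coefficient of $1/t$ in the error added to that of the Bayes rule. It is a step function of $s$ with a jump at every $s=2^{1/(2j)}$.

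## 1 Introduction

A selective classifier gains accuracy by declining to label some inputs [4,6]. Khosravani [12] proposed to make this decision by constraint propagation. A head is trained on the queried points of a fixed pool. Its margins at those points, together with its Lipschitz constants, define a version space. A label is output only if it is *forced*, meaning that the whole version space predicts it.

The margins come from the trained head, so nothing places the true labeling in the version space. For correctness, [12] appeals to separation or purity of the classes and asks for weaker assumptions. We show that no assumption on the labels is needed once we record something that the certificate discards: how many times the label is forced.

**Witnesses and depth.** Each labeled center forces its label on a ball. We call the center a *witness* for the points of that ball, and we call the number of witnesses of a point its *depth*. The envelopes of [12] keep only the best center for each class, so they do not record depth. We prove that predictions of depth at least $t$ mislabel at most a $1/t$ fraction of the pool in expectation. The reason is that, in a leave-one-out experiment, each center can be a wrong witness for at most one point.

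**Slack and label noise.** A certificate has *slack* $s$ if its Lipschitz constants exceed valid ones by a factor $s$. Without slack, forced labels can remain wrong with constant probability even for two separated classes in the plane. With any slack $s>1$, the limiting error is at most $(1+1/t)R^*$, where $R^*$ is the Bayes risk. For the original rules of [12], this is the Cover–Hart bound $2R^*$, for every training method.

**Scope.** The queries must be random, and the embedding must be fixed before they are drawn. We bound the mass of wrong predictions. Dividing by the coverage, which can be computed on a pool without further labels, bounds the selective risk.

**Positioning with prior work.** Generalization bounds for Lipschitz classifiers use covering numbers or the doubling dimension [8,15]. Balls that stop at the nearest oppositely labeled point are classical [16]. Gottlieb, Sharabi and Weiss [9] give dimension-free compression bounds for rules built from such radii, when a small consistent subset exists. They also prove consistency for atomless marginals and deterministic, countably piecewise continuous labels. Averages of compressed classifiers are treated in [13]. Our classifiers may abstain, and in return we need no small subset, continuity or absence of noise.

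The nearest-neighbor bound $2R^*$ [5] holds for all distributions on $\mathbb R^m$ [18], but nearest-neighbor rules can fail in infinite dimension [3]. This includes the reject rule that requires $t$ unanimous neighbors [11]; see Example 1. Specially designed learners are Bayes consistent in all separable metric spaces [10]. Our guarantees hold in the same spaces for all heads at once.

Distribution-free selective guarantees usually use held-out labels [7]. Our expectation bound is an exchangeability argument of the kind used in conformal e-prediction [19]. Such arguments do not in general give bounds with high probability over the training set [2]. We obtain one by borrowing the forward and backward martingales of Aden-Ali et al. [1]. Their theorem controls an average over prefixes of the sample, up to a constant factor. An additional subsampling step lets us control the final predictor with leading constant $1+\varepsilon$.

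**Contributions.** We prove the $1/t$ law and its sharpness (Section 4). We prove the bound $(1+1/t)R^*$ and show that slack is necessary for it (Section 5). In Hilbert space, we determine the worst-case amplification of label noise, both as $t\to\infty$ for each $s>1$ and as $s\downarrow1$ for each $t$ (Section 6).

## 2 Setting, Notation, and Objectives

Let $(\mathcal Z,d)$ be a separable metric space of embeddings; in [12] it is $\mathbb R^m$. Let $\mu$ be a Borel probability measure on $\mathcal Z\times[C]$, with $C\ge2$. The labeled sample $S=(\xi_1,\dots,\xi_k)$, where $\xi_i=(z_i,y_i)$, arises in one of two ways.

- In the **pool model**, $\mu$ is uniform on $N$ arbitrarily labeled points, and $S$ is drawn uniformly without replacement.
- In the **i.i.d. model**, the $\xi_i$ are independent with law $\mu$.

Two labeled points are *enemies* if their labels differ. We write
$$\Delta_i(S)=\min\{d(z_i,z_j):y_j\ne y_i\},\qquad \min\emptyset=\infty .$$

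### 2.1 Error and Coverage

**Definition 1 (Error and coverage).** For a selective predictor $\pi:\mathcal Z\to[C]\cup\{\bot\}$, let
$$\mathrm{Cov}(\pi)=\mu\{(u,y):\pi(u)\ne\bot\},\qquad \mathrm{Err}(\pi)=\mu\{(u,y):\pi(u)\notin\{y,\bot\}\}.$$
The selective risk is $\mathrm{Err}(\pi)/\mathrm{Cov}(\pi)$.

### 2.2 Certificates and Slack

A head $f:\mathcal Z\to\mathbb R^C$ has margins $M_c=f_c-\max_{c'\ne c}f_{c'}$.

**Definition 2 (Certificate; slack).** Given $L_1,\dots,L_C>0$ and $\underline m_1,\dots,\underline m_k\ge0$, let $\mathcal F(S)$ be the set of heads such that each $M_c$ is $L_c$-Lipschitz and $M_{y_i}(z_i)\ge\underline m_i$ for all $i$. These numbers form a *certificate with slack* $s\ge1$ if some head in $\mathcal F(S)$ has $(L_c/s)$-Lipschitz margins $M_c$. A class is *forced* at $u$ if it has the unique largest logit at $u$ for every head in $\mathcal F(S)$.

The certificates of [12] have slack $1$, because the trained head lies in $\mathcal F(S)$. Multiplying their constants by $s$ gives slack $s$.

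Our objective is to bound the error without knowing how the head was trained. In expectations, the certificate is therefore an arbitrary measurable function of $S$.

## 3 Witnesses for Forced Labels

### 3.1 Depth

We first recall the rules of [12]. They use thresholds $\tau,\kappa\ge0$ and the envelopes
$$\mathrm{LB}_c(u)=\sup_{i:\,y_i=c}\bigl(\underline m_i-L_cd(u,z_i)\bigr),\qquad \mathrm{UB}_c(u)=\inf_{i:\,y_i\ne c}\bigl(-\underline m_i+L_cd(u,z_i)\bigr).$$
The *singleton rule* outputs $c$ if it is the only class with $\mathrm{UB}_c(u)\ge-\tau$. The *gap rule* outputs $c$ if $\mathrm{LB}_c(u)\ge\kappa$ and $\mathrm{LB}_c(u)>\max_{c'\ne c}\mathrm{UB}_{c'}(u)+\tau$. Both output only forced labels [12].

**Definition 3 (Witness; depth).** Put $\Lambda_c=\min\{L_c,\max_{c'\ne c}L_{c'}\}$ and $r_i=\underline m_i/\Lambda_{y_i}$. Center $i$ is a *witness* for $u$ if $d(u,z_i)<r_i$. The *depth* of $u$ is its number of witnesses.

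With a common constant $L$, the radius is simply $r_i=\underline m_i/L$.

**Lemma 1 (Properties of witnesses).** *Consider a certificate with slack $s$.*

*(a) If $i$ is a witness for $u$, then $y_i$ is forced at $u$. In particular, all witnesses for $u$ have the same label.*

*(b) For every $i$, we have $s\,r_i\le\Delta_i(S)$.*

*(c) If the singleton or gap rule outputs $c$ at $u$, then $u$ has a witness with label $c$.*

*Proof.* Every head satisfies $M_c+M_{c'}\le0$ for $c\ne c'$. The classes with the largest logit are exactly those with nonnegative margin.

(a) Let $c=y_i$ and take a head in $\mathcal F(S)$. If $\Lambda_c=L_c$, then $M_c(u)>0$. Otherwise $M_{c'}(u)\le-\underline m_i+L_{c'}d(u,z_i)<0$ for all $c'\ne c$. In both cases, every class other than $c$ has negative margin at $u$.

(b) Apply the same argument with the constants $L_c/s$. The head supplied by Definition 2 has $M_{c'}<0$ within distance less than $sr_i$ of $z_i$, for all $c'\ne y_i$. An enemy $j$ has $M_{y_j}(z_j)\ge0$, so $d(z_i,z_j)\ge sr_i$.

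(c) Under either rule, $\mathrm{LB}_c(u)>0$ or $\mathrm{UB}_{c'}(u)<0$ for all $c'\ne c$. The first condition gives a witness directly. Under the second, choose $c'\ne c$ with the largest $L_{c'}$. Some $i$ has $d(u,z_i)<\underline m_i/L_{c'}$. Whether or not $y_i=c$, we have $\Lambda_{y_i}\le L_{c'}$, so $i$ is a witness. Its label is $c$ by (a). ∎

**Definition 4 (Depth rule).** For an integer $t\ge1$, the predictor $\pi_t$ outputs the common label of the witnesses if the depth is at least $t$. Otherwise it abstains.

By Lemma 1(c), every upper bound on the error of $\pi_1$ applies to both rules of [12].

### 3.2 Certificates with Prescribed Radii

Our examples use the following standard construction from distance functions.

**Lemma 2 (Realizing radii).** *Let $\rho_i\ge0$ satisfy $\rho_i+\rho_j\le d(z_i,z_j)$ for all enemies $i,j$. For each $s\ge1$, there is a certificate with slack $s$ and radii $r_i=\rho_i/s$.*

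*Proof.* Let $f_c(z)=\max\{0,\sup_{i:y_i=c}(\rho_i-d(z,z_i))\}$. Fix $c$ and write $M_c=a-b$, where $a=f_c$ and $b=\max_{c'\ne c}f_{c'}$. Both functions are nonnegative and $1$-Lipschitz. If $a(z)$ and $b(z')$ are both positive, the triangle inequality gives $a(z)+b(z')\le d(z,z')$.

In that case $M_c(z)-M_c(z')\le d(z,z')$. If $a(z)=0$, the difference is at most $b(z')-b(z)$. If $b(z')=0$, it is at most $a(z)-a(z')$. Hence $M_c$ is $1$-Lipschitz. Also $f_{y_i}(z_i)\ge\rho_i$, and the other logits vanish at $z_i$. Take $L_c=s$ and $\underline m_i=\rho_i$. ∎

## 4 A Distribution-Free Error Bound

### 4.1 Counting Wrong Witnesses

Lemma 1(b) lets us replace the certificate by a count that does not involve the head. For later use, we allow the centers to be restricted to a Borel set $B\subseteq\mathcal Z\times[C]$.

**Definition 5 (Wrong-witness count).** For fixed $t$, let
$$W_B(S;u,y)=\#\{i:\ \xi_i\in B,\ y_i\ne y,\ d(u,z_i)<\Delta_i(S)\},$$
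$$\Phi_B(S)=\int\min\{1,W_B(S;\cdot)/t\}\,d\mu .$$
Let $n_B(S)$ be the number of sample points in $B$.

Note that $W_B(S;\cdot)$ vanishes on the points of $S$. Hence, in both models, for any $\psi\ge0$ with $\psi(0)=0$, the next draw satisfies
$$\mathbb E\bigl[\psi(W_B(S;\xi_{k+1}))\mid S\bigr]\ \ge\ \int\psi(W_B(S;\cdot))\,d\mu. \tag{1}$$

**Lemma 3 (One wrong vote per center).** *Let $S^{-l}$ be $S$ with $\xi_l$ removed. Every sample satisfies*
$$\sum_lW_B(S^{-l};\xi_l)\le n_B(S).$$
*In both models, $\mathbb E\int W_B(S;\cdot)\,d\mu\le\mu(B)$.*

*Proof.* Center $i$ is counted in the $l$-th term only if $l$ is an enemy of $i$ that is strictly closer to $z_i$ than every other enemy. At most one $l$ has this property.

Now apply the inequality to $k+1$ draws. By exchangeability, $\mathbb E\,W_B(S;\xi_{k+1})\le\mu(B)$, and (1) gives the second claim. If $k=N$ in the pool model, the integral is zero. ∎

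### 4.2 Concentration

The errors of different centers can be strongly dependent. Nevertheless, the truncated count $\Phi_B$ has an exponential upper tail.

**Lemma 4 (Upper tail).** *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. In both models, with probability at least $1-\delta$,*
$$\Phi_B(S)\le(1+\varepsilon)\frac{n_B(S)}{tk}+\frac{75\ln(1/\delta)}{\varepsilon^2k}.$$

*Proof.* Since $\Phi_B\le1$, we may assume $\varepsilon k\ge30$. Put
$$n=\lfloor\varepsilon k/5\rfloor\ge\varepsilon k/6,\qquad \beta=1-n/k,\qquad \theta=\ln(1+\varepsilon/4),\qquad p=\frac{n_B(S)}{t\beta k}.$$
Let $S_j$ consist of the first $j$ draws, and let $X_j=\min\{1,W_B(S_{j-1};\xi_j)/t\}$. All sums below run over $k-n<j\le k$. We use the inequality $e^{ax}\le1+(e^a-1)x$ for $x\in[0,1]$.

*Forward step.* By (1), $\mathbb E[X_j\mid S_{j-1}]\ge\Phi_B(S_{j-1})$. Successive conditioning gives
$$\mathbb E\exp\sum_j\bigl[(1-e^{-\theta})\Phi_B(S_{j-1})-\theta X_j\bigr]\le1. \tag{2}$$

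*Backward step.* Let $\mathcal G_j$ be generated by the unordered multiset $S_j$ and by $\xi_{j+1},\dots,\xi_k$. These $\sigma$-fields grow as $j$ decreases. The variable $X_j$ is $\mathcal G_{j-1}$-measurable, and $p$ is $\mathcal G_k$-measurable. Given $\mathcal G_j$, the point $\xi_j$ is uniform in $S_j$. Lemma 3 therefore gives $\mathbb E[X_j\mid\mathcal G_j]\le n_B(S)/(tj)\le p$, and so
$$\mathbb E\exp\sum_j\bigl[\theta X_j-(e^\theta-1)p\bigr]\le1. \tag{3}$$
By (2), (3) and Cauchy–Schwarz,
$$\mathbb E\exp\Bigl(\tfrac12\sum_j\bigl[(1-e^{-\theta})\Phi_B(S_{j-1})-(e^\theta-1)p\bigr]\Bigr)\le1. \tag{4}$$

*Subsampling step.* Condition on $\mathcal G_k$ and fix $(u,y)$. Mark $\min\{t,W_B(S;u,y)\}$ of the centers counted by $W_B(S;u,y)$. Each marked center belongs to $S_{j-1}$ with probability $(j-1)/k\ge\beta$. If it does, it is still counted, because deleting points cannot decrease its nearest-enemy distance. Thus
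$$\mathbb E[\Phi_B(S_{j-1})\mid\mathcal G_k]\ge\beta\,\Phi_B(S).$$
By conditional Jensen, (4) remains true with each $\Phi_B(S_{j-1})$ replaced by $\beta\Phi_B(S)$. Markov's inequality now gives, with probability at least $1-\delta$,
$$\Phi_B(S)\le\frac{e^\theta}{\beta^2}\cdot\frac{n_B(S)}{tk}+\frac{2\ln(1/\delta)}{(1-e^{-\theta})\,n\beta}.$$
We have $e^\theta/\beta^2\le(1+\varepsilon/4)(1-\varepsilon/5)^{-2}\le1+\varepsilon$, by convexity and the values at $\varepsilon=0,1$. Finally, $1-e^{-\theta}\ge\varepsilon/5$ and $\beta\ge4/5$ give the constant $75$. ∎

**Theorem 1 (The $1/t$ law).** *In both models, $\mathbb E\,\mathrm{Err}(\pi_t)\le1/t$. For $0<\varepsilon\le1$ and $0<\delta\le1/2$, with probability at least $1-\delta$, all certificates for $S$ simultaneously satisfy*
$$\mathrm{Err}(\pi_t)\le\frac{1+\varepsilon}{t}+\frac{75\ln(1/\delta)}{\varepsilon^2k}.$$

*Proof.* Take $B=\mathcal Z\times[C]$. If $\pi_t$ mislabels $(u,y)$, then $W_B(S;u,y)\ge t$ by Lemma 1. Hence $\mathrm{Err}(\pi_t)\le\Phi_B(S)$ for every certificate. Apply Lemmas 3 and 4. ∎

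Replacing $\delta$ by $\delta/k$ allows $t$ to be chosen after seeing the data.

*Remark 1 (Other acquisition rules).* No such bound holds for a deterministic query set, since relabeling the unqueried points leaves the certificate unchanged. Labels chosen greedily may still be used to train the head, provided that only the random sample supplies witnesses.

### 4.3 Sharpness and Coverage

The constant in Theorem 1 cannot be improved, even on the line and with large slack.

**Proposition 1 (Sharpness).** *For every $s\ge1$, there are two-class pools in $\mathbb R$, budgets, and certificates with slack $s$ such that $\mathbb E\,\mathrm{Err}(\pi_t)\ge(1-o(1))/t$ as $t\to\infty$.*

*Proof.* Let $x_j=(3s)^j$, $n_1=\lceil t^2+t^{5/3}\rceil$ and $n_2=\lceil t^{3/2}\rceil$. A block has $n_1$ points of class 1 in $[-1,0]$, and points of class 2 at $x_1,\dots,x_{n_2}$. The pool consists of translates of this block at mutual distance greater than $x_{n_2+1}$. Take $k=\lfloor N/t\rfloor$.

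In each block, let $j\le n_2$ be maximal such that $x_1,\dots,x_j$ are unqueried. Give the class-1 centers $\rho=x_{j+1}$ and the class-2 centers $\rho=0$, and apply Lemma 2. Since $x_{j+1}/s>x_j+1$, every class-1 center of the block is a witness for $x_1,\dots,x_j$.

As the number of blocks grows, the points of one block are queried independently with probability $1/t$ in the limit. The expected error therefore tends to
$$\frac{\Pr(\mathrm{Bin}(n_1,1/t)\ge t)}{n_1+n_2}\sum_{j=1}^{n_2}\Bigl(1-\frac1t\Bigr)^j=\frac{1-o(1)}t.\qquad∎$$

Requiring large depth need not cost coverage in the limit.

**Proposition 2 (Coverage).** *In the i.i.d. model on $\mathbb R^m$, suppose that $z$ has a density and $y$ is a measurable function of $z$. For any $s$ and $t$, the certificate of Lemma 2 with $\rho_i=\min\{1,\Delta_i/2\}$ satisfies $\mathbb E\,\mathrm{Cov}(\pi_t)\to1$ as $k\to\infty$.*

*Proof.* For $\mu$-almost every $(u,c)$, the point $u$ is a Lebesgue point of all class densities, and only class $c$ has positive density there. Put $w=ak^{-1/m}$. With probability tending to one, no sample point of another class lies within $(2s+2)w$ of $u$. For large $k$, every class-$c$ center within $w$ of $u$ is then a witness. The number of these centers is asymptotically Poisson, with mean proportional to $a^m$. Let $a\to\infty$ and use dominated convergence. ∎

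## 5 Slack and the Bayes Risk

Theorem 1 gives no information at $t=1$. In this section we use slack to bound the error in terms of the noise in the labels.

### 5.1 A Finite-Sample Bound

Slack confines wrong witnesses to a small neighborhood.

**Lemma 5 (Wrong witnesses are close).** *Let the slack be $s>1$. Suppose that a sample point of class $c$ lies within distance $(s-1)\gamma$ of $u$. Then every witness $i$ for $u$ with $y_i\ne c$ has $d(u,z_i)<\gamma$.*

*Proof.* By Lemma 1(b), $s\,d(u,z_i)<\Delta_i(S)\le d(u,z_i)+(s-1)\gamma$. ∎

**Theorem 2 (Nearly separated classes).** *Let $s>1$ and $\gamma>0$. Let $\Omega\subseteq\mathcal Z\times[C]$ be a disjoint union of $K$ single-class Borel sets, each of diameter at most $(s-1)\gamma$. Suppose that enemies in $\Omega$ are at distance at least $\gamma$. In both models, certificates with slack $s$ satisfy*
$$\mathbb E\,\mathrm{Err}(\pi_t)\le\Bigl(1+\frac1t\Bigr)\bigl(1-\mu(\Omega)\bigr)+\frac K{k+1}.$$

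*Proof.* Let $B$ be the complement of $\Omega$. Among $k+1$ draws, at most $K$ are alone in one of the $K$ sets. By exchangeability, the sets missed by $S$ have expected total mass at most $K/(k+1)$.

If a mislabeled point lies in a set that is not missed, Lemma 5 puts all its witnesses in $B$. Such points have mass at most $\Phi_B(S)$, whose mean is at most $\mu(B)/t$ by Lemma 3. The remaining mislabeled points lie in $B$. ∎

### 5.2 A Cover–Hart Bound in Every Separable Metric Space

From now on we work in the i.i.d. model. Fix a Bayes rule $h^*$, with risk $R^*$.

**Definition 6 (Added error).** The *added error* of $\pi$ is the mass that $\pi$ mislabels and the Bayes rule labels correctly:
$$\mathrm{Add}(\pi)=\mu\{(u,y):\ y=h^*(u),\ \pi(u)\notin\{y,\bot\}\}.$$
Thus $\mathrm{Err}(\pi)\le R^*+\mathrm{Add}(\pi)$.

**Lemma 6 (Localization).** *Fix $s>1$ and $\varepsilon>0$. There are Borel sets $F_c\subseteq\{h^*=c\}$, whose union $F$ has marginal mass at least $1-\varepsilon$, and sample-dependent sets $U_k\subseteq\mathcal Z\times[C]$, with the following properties.*

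*(a) $\mu(U_k)\to0$ almost surely.*

*(b) Let $u\in F_c$ and $(u,c)\notin U_k$. For every certificate with slack $s$, each witness for $u$ with a label other than $c$ lies in $F_c$ or outside $F$.*

*Proof.* By inner regularity, choose closed sets $F'_c\subseteq\{h^*=c\}$ of total mass greater than $1-\varepsilon$. Let $F_c$ be the part of $F'_c$ at distance at least $\gamma$ from all the other sets $F'_{c'}$. It increases to $F'_c$ as $\gamma\downarrow0$. Fix $\gamma>0$ for which the total mass is at least $1-\varepsilon$.

Let $U_k$ contain the pairs $(u,c)$ with no class-$c$ sample point within $(s-1)\gamma$ of $u$. Then (b) follows from Lemma 5. For (a), use separability to partition $\mathcal Z\times[C]$ into countably many single-class Borel sets of diameter at most $(s-1)\gamma$. Almost surely, every set of positive mass is eventually sampled. ∎

**Theorem 3 (Limiting error).** *Let $s>1$ and $t\ge1$. For every $\mu$, almost surely, every sequence of certificates with slack $s$ satisfies*
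$$\limsup_{k\to\infty}\mathrm{Add}(\pi_t)\le\frac{R^*}t,\qquad \limsup_{k\to\infty}\mathrm{Err}(\pi_t)\le\Bigl(1+\frac1t\Bigr)R^*.$$

*Proof.* Fix $0<\varepsilon\le1$, apply Lemma 6, and put $B=\{(z,y):z\notin F\text{ or }y\ne h^*(z)\}$. Then $\mu(B)\le R^*+\varepsilon$. Every witness described in Lemma 6(b) belongs to $B$, so
$$\mathrm{Add}(\pi_t)\le\varepsilon+\mu(U_k)+\Phi_B(S).$$
Apply Lemma 4 with $\delta=k^{-2}$, the Borel–Cantelli lemma, and the strong law for $n_B(S)/k$. Almost surely, the limit superior of the right side is at most $\varepsilon+(1+\varepsilon)(R^*+\varepsilon)/t$. Let $\varepsilon\downarrow0$ along a sequence. ∎

In particular, for any measurable noiseless labeling, the error of the rules in [12] vanishes once their constants are inflated by a fixed factor. The inflation is necessary.

**Proposition 3 (Failure without slack).** *There are a distribution on $\mathbb R^2\times[2]$ whose classes are at distance $1$, and certificates with slack $1$, such that $\liminf_k\mathbb E\,\mathrm{Err}(\pi_t)>0$ for every $t$.*

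*Proof.* Let the classes be equally likely, with class 1 uniform on $[0,1]\times\{0\}$ and class 2 uniform on $[0,1]\times\{1\}$. Apply Lemma 2 with $\rho_i=\min\{2,\Delta_i\}$ on class 2 and $\rho_i=0$ on class 1.

Fix $u=(x,0)$ with $0<x<1$. Suppose that no class-1 center has abscissa within $2/k$ of $x$, while at least $t$ class-2 centers have abscissa within less than $1/k$ of $x$. Each of the latter is closer to $u$ than to any enemy, so $\pi_t(u)=2$. The probability of this event tends to $e^{-2}\Pr(\mathrm{Poi}(1)\ge t)>0$. ∎

Neither Theorem 1 nor Theorem 3 survives if witnesses are replaced by nearest neighbors. The following example illustrates the known failure of such rules in infinite dimension [3].

*Example 1 (Unanimous neighbors).* Take a tree with its root at level $1$, in which each level-$l$ node has $8^l$ children. Let $N_l$ be the number of nodes at level $l$. Assign orthonormal vectors $e_v$ to the nodes, and map each finite or infinite path from the root to $\sum_v2^{-\mathrm{level}(v)}e_v$. Class 2 spreads mass $\beta2^{-l}$ evenly over the paths ending at level $l$. Class 1 has mass $1-\beta$ and is uniform on infinite paths. Here $R^*=0$.

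Let $k=4^lN_l$ and $l\to\infty$. With probability tending to one, the level-$l$ ancestor of a class-1 test point is sampled at least $t$ times, and no class-1 sample point shares its level-$(l+1)$ ancestor. All class-1 sample points are then at least $\sqrt2$ times as far away as the level-$l$ ancestor. So the $t$ nearest neighbors are unanimous and wrong with probability at least $1-\beta-o(1)$.

## 6 Exact Noise Amplification in Hilbert Space

Theorem 3 gives the same bound for all $s>1$. We now determine how the worst case depends on $s$.

**Definition 7 (Noise amplification).** For $s>1$, let $A_s(t)$ be the least $A$ such that
$$\limsup_{k\to\infty}\mathbb E\,\mathrm{Add}(\pi_t)\le A\,R^*$$
for every separable Hilbert space $\mathcal Z$, every $C$ and $\mu$, and every choice of certificates with slack $s$.

The answer involves the quantities
$$J=J(s)=\max\{j\ge0:s^j\le\sqrt2\},\qquad v_0=0,\quad v_{j+1}=e^{v_j-1},$$
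$$\alpha_t=\sup_{\lambda>0}\frac{\Pr(\mathrm{Poi}(\lambda)\ge t)}{\lambda}.$$
The sequence $v_j$ increases strictly to $1$. We have $\alpha_1=1$, and $\alpha_t\le1/t$ by Markov's inequality. Taking $\lambda=t+t^{2/3}$ shows that $t\alpha_t\to1$.

For $0\le v<1$, the maximum of $e^{-a}(a+v)$ over $a\ge0$ is $e^{v-1}$. Induction therefore gives
$$v_J=\max_{a_1,\dots,a_J\ge0}\ \sum_{j=1}^Ja_j\,e^{-(a_1+\dots+a_j)}. \tag{5}$$

### 6.1 Two Geometric Estimates

Put $\sigma=s^{J+1}>\sqrt2$ and $q=2\sigma^2/(\sigma^2-2)$. We write $\bar B(z,r)$ for a closed ball.

The first estimate is a dimension-free relative of Stone's lemma [18]. Its proof is the usual averaging argument for obtuse spherical codes [17].

**Lemma 7 (Few isolated centers).** *Let $P$ be a finite Borel measure on a separable Hilbert space. For every $u$ and $w>0$, the set $D=\{z:P(\bar B(z,\sigma\|z-u\|))<w\}$ satisfies $P(D)\le qw$.*

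*Proof.* Assume $u=0$. Call $(z,z')\in D^2$ *close* if $\|z-z'\|\le\sigma\max\{\|z\|,\|z'\|\}$. The close pairs have product measure $\Pi\le2wP(D)$.

If a pair is not close, both points are nonzero. Assuming $\|z'\|\le\|z\|$, we then have
$$2\langle z,z'\rangle<(2-\sigma^2)\|z\|^2\le(2-\sigma^2)\|z\|\,\|z'\|.$$
With the convention $0/\|0\|=0$,
$$0\le\Bigl\|\int_D\frac z{\|z\|}\,dP\Bigr\|^2\le\Pi+\Bigl(1-\frac{\sigma^2}2\Bigr)\bigl(P(D)^2-\Pi\bigr).$$
Hence $(\sigma^2-2)P(D)^2\le\sigma^2\Pi\le2\sigma^2wP(D)$. ∎

The second estimate will show that a center that is not isolated can cast wrong votes at essentially only $J$ distance scales.

**Lemma 8 (Ladder inequality).** *Let $\nu$ be a finite measure on $[0,\infty)$, let $G(x)=\nu([0,x])$, and let $H\ge0$. Then*

*(a) $\displaystyle\int_{\{x:\,G(sx)\ge H\}}e^{-G(sx)}\,d\nu(x)\le(1+H)e^{-H}$;*

*(b) $\displaystyle\int_{\{x:\,G(\sigma x)\ge H\}}e^{-G(sx)}\,d\nu(x)\le v_J+(1+H)e^{-H}$.*

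*Proof.* (a) The integrand is at most $\phi(G(x))$, where $\phi(w)=e^{-\max\{H,w\}}$ is nonincreasing. Since $\nu\{G\le w\}\le w$ for all $w\geq 0$, the integral is at most $\int_0^\infty\phi(w)\,dw=(1+H)e^{-H}$.

(b) By right-continuity, the domain is empty or has the form $[x_0,\infty)$. For $x\ge s^Jx_0$ we have $G(sx)\ge H$, so (a) bounds this part.

The rest is the union of the intervals $I_j=[s^{j-1}x_0,s^jx_0)$ for $1\le j\le J$. Put $a_j=\nu(I_j)$. On $I_j$ we have $G(sx)\ge a_1+\dots+a_j$. By (5), these intervals contribute at most $v_J$. ∎

### 6.2 Upper Bounds

**Theorem 4 (Upper bounds).** *For $s>1$, we have $A_s(t)\le\alpha_t$. Moreover, for every $H>0$ and every integer $1\le j\le t$,*
$$A_s(t)\le\frac{v_J+(1+H)e^{-H}}{t-j+1}+\frac{(qH)^{j-1}}{j!}. \tag{6}$$

*Proof.* *Step 1: reduction to two classes.* Fix $\varepsilon>0$ and apply Lemma 6. For an ordered pair $c\ne c'$, define
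$$P(E)=\mu\bigl((E\cap F_c)\times\{c\}\bigr),\qquad Q(E)=\mu\bigl((E\cap F_c)\times\{c'\}\bigr).$$
Since $c$ is a Bayes label on $F_c$, we have $Q\le P$. The total masses $|Q|$, summed over all pairs, are at most $R^*$.

Call a sample point in $F_c$ a *$P$-point* if its label is $c$, and a *$Q$-point* if its label is $c'$. Let $V(u)$ count the $Q$-points $z_i$ for which $\bar B(z_i,s\|u-z_i\|)$ contains no $P$-point. By Lemma 1(b), this includes every $Q$-point that is a witness for $u$.

By Lemma 3, the points with a wrong witness outside $F$ have expected mass at most $\varepsilon$. Lemma 6 therefore gives
$$\mathbb E\,\mathrm{Add}(\pi_t)\le2\varepsilon+o(1)+\sum_{c\ne c'}\int\Pr(V(u)\ge t)\,dP(u). \tag{7}$$
It suffices to bound the limit superior of each integral by the claimed constant times $|Q|$. We may assume $|Q|>0$.

*Step 2: the first moment.* Put $G_z(x)=(k-1)P(\bar B(z,x))$. Then
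$$\mathbb EV(u)=k\int\bigl(1-P(\bar B(z,s\|u-z\|))\bigr)^{k-1}dQ(z)\le k\int e^{-G_z(s\|u-z\|)}\,dQ(z). \tag{8}$$
The function $G_z$ is the distribution function of the image of $(k-1)P$ under $u\mapsto\|u-z\|$. Fubini and Lemma 8(a) with $H=0$ give
$$\int\mathbb EV(u)\,dP(u)\le\frac k{k-1}|Q|. \tag{9}$$

*Step 3: the bound $\alpha_t$.* Condition on the indices and positions of the $P$-points. The other $n$ sample points are i.i.d., so $V(u)$ is conditionally $\mathrm{Bin}(n,p)$ for some $p$. Le Cam's inequality [14] bounds the total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(np)$ by $np^2$. For $p\le n^{-1/2}$, it follows that
$$\Pr(\mathrm{Bin}(n,p)\ge t)\le(\alpha_t+n^{-1/2})\,np.$$
For larger $p$ this also holds, as the right side exceeds $1$. Hence, for every $n_0\geq 1$,
$$\Pr(V(u)\ge t)\le\Pr(n<n_0)+(\alpha_t+n_0^{-1/2})\,\mathbb EV(u).$$
Since $|Q|>0$, we have $\Pr(n<n_0)\to0$. Integrate, apply (9), and let $k\to\infty$ and then $n_0\to\infty$.

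*Step 4: the bound (6).* Let $D_u=\{z:G_z(\sigma\|u-z\|)<H\}$. Write $V=V'+V''$, where $V'$ counts the centers outside $D_u$ and $V''$ counts those in $D_u$. If $V\ge t$, then $V'\ge t-j+1$ or $V''\ge j$.

For $V'$, restrict (8) to $z\notin D_u$. Markov's inequality, Fubini and Lemma 8(b) give
$$\int\Pr(V'(u)\ge t-j+1)\,dP(u)\le\frac k{k-1}\,|Q|\,\frac{v_J+(1+H)e^{-H}}{t-j+1}.$$

For $V''$, Lemma 7 and $Q\le P$ give $(k-1)Q(D_u)\le qH$. If $V''\ge j$, there are at least $j!$ ordered $j$-tuples of distinct centers counted by $V''$. In such a tuple, the last $j-1$ entries are $Q$-points in $D_u$. None of the $k-j$ points outside the tuple is a $P$-point in the ball of the first entry. Thus
$$j!\,\Pr(V''(u)\ge j)\le k\,(qH)^{j-1}\int e^{-(k-j)P(\bar B(z,s\|u-z\|))}\,dQ(z).$$
Integrating as in (9), with $k-j$ in place of $k-1$, yields
$$\int\Pr(V''(u)\ge j)\,dP(u)\le\frac k{k-j}\,|Q|\,\frac{(qH)^{j-1}}{j!}.$$
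Substitute both bounds into (7), and let $k\to\infty$ and then $\varepsilon\downarrow0$. ∎

Steps 1–3 use only the metric, so the bound $\alpha_tR^*$ holds in every separable metric space.

### 6.3 A Matching Construction

We now realize the maximum in (5). Mislabeled centers sit at the vertices of a simplex, and the points they mislabel sit on $J$ rungs along its axis. Repeating this pattern at all scales produces a single distribution.

**Theorem 5 (Lower bound).** *For $s>1$, we have $A_s(t)\ge v_J\alpha_t$. This holds already for two classes, finite-dimensional spaces, and a constant label flipped independently with a fixed probability.*

*Proof.* Assume $J\ge1$, since otherwise there is nothing to prove. Fix $\lambda,b>0$ and positive integers $n_1,\dots,n_J$. Take $n\geq 2$ so large that $\eta=\lambda e^b/(nb)<1/2$.

*The pattern.* Place $n$ *spokes* at the vertices of a regular simplex of circumradius $1$, centered at the origin of $\mathbb R^{n-1}\subset\mathbb R^n$. Put
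$$d_j=\Bigl(\frac{2n}{n-1}\Bigr)^{(j-1)/(2J)},\qquad 1\le j\le J+1.$$
The edge length is $d_{J+1}>\sqrt2\ge s^J$. Hence we can choose $d'_j>d_j$ with $sd'_j<d_{j+1}$ for $1\le j\le J$.

A point on the last coordinate axis is equidistant from all spokes, and every distance at least $1$ occurs. Let *rung* $j$ consist of $n_j$ distinct axis points whose distance to the spokes lies in $[d_j,d'_j]$. Let $X$ be the set of all spokes and rung points. Seen from a spoke, rungs $1,\dots,j$ are within distance $d'_j$, and all other points of $X$ are at distance at least $d_{j+1}$.

*The distribution.* Let $z=\sum_{l\ge0}\zeta^lx_l$, where the $x_l$ are independent and uniform in $X$ and $\zeta>0$ is small. Independently of $z$, let $y=2$ with probability $\eta$ and $y=1$ otherwise. Then $h^*\equiv1$ and $R^*=\eta$.

A level-$l$ *cell* is obtained by fixing $x_0,\dots,x_l$. Cells that share $x_0,\dots,x_{l-1}$ form a *family*, indexed by $X$. Put $\omega=\mathrm{diam}(X)\,\zeta/(1-\zeta)$, and let $\mathrm{sep}(X)$ be the least distance in $X$.

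- Within a family, the distance between points of the cells indexed by $x$ and $x'$ differs from $\zeta^l\|x-x'\|$ by at most $\zeta^l\omega$.
- Points of different families are at distance at least $\zeta^{l-1}(\mathrm{sep}(X)-\omega)$.

Choose $\zeta$ so small that the last quantity exceeds $\zeta^ld_{J+1}$, and that
$$s(d'_j+\omega)<d_{j+1}-\omega\qquad(1\le j\le J). \tag{10}$$

*The certificate.* Take $k=\lfloor b|X|^{l+1}\rfloor$. Call a sample point *active* if it has label $2$ and is the only sample point in a level-$l$ spoke cell. In each family, let $j\le J$ be maximal such that the cells of rungs $1,\dots,j$ contain no sample point. If $j\ge1$, give the active points of that family $\rho=\zeta^l(d_{j+1}-\omega)$. Give all remaining points $\rho=0$.

Every other sample point is at distance at least $\rho$ from an active point, and all class-1 centers have $\rho=0$. So Lemma 2 applies. By (10), each active point is a witness throughout the cells of rungs $1,\dots,j$ of its family.

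*The error.* As $l\to\infty$, the counts in the cells of one family, split by label, converge to independent Poisson variables with total mean $b$ per cell. In the limit, a spoke cell holds an active point with probability $\eta be^{-b}=\lambda/n$. Therefore
$$\limsup_k\mathbb E\,\mathrm{Add}(\pi_t)\ge\frac{1-\eta}{|X|}\,\Pr\bigl(\mathrm{Bin}(n,\lambda/n)\ge t\bigr)\sum_{j=1}^Jn_je^{-b(n_1+\dots+n_j)}.$$
Divide by $R^*=\eta$ and let $n\to\infty$. Since $|X|/n\to1$ and $\eta\to0$,
$$A_s(t)\ge e^{-b}\,\frac{\Pr(\mathrm{Poi}(\lambda)\ge t)}\lambda\sum_{j=1}^Jbn_j\,e^{-b(n_1+\dots+n_j)}.$$
Let $b\downarrow0$ with $(bn_j)_j$ converging to a maximizer of (5), and take the supremum over $\lambda$. ∎

The upper and lower bounds meet in both limits.

**Corollary 1 (The staircase).** *For every $s>1$ and every $t\ge1$, respectively,*
$$\lim_{t\to\infty}t\,A_s(t)=v_{J(s)},\qquad \lim_{s\downarrow1}A_s(t)=\alpha_t.$$
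*If $s>\sqrt2$, then $A_s(t)$ decays exponentially in $t$.*

*Proof.* In (6), take $H=j/(e^2q)$. Since $j!\ge(j/e)^j$, the second term is at most $e^{2-j}$. For large $t$, the choice $j=\lceil2e^2q\ln t\rceil$ gives $A_s(t)\le v_J/t+O_s(t^{-2}\ln t)$. Theorem 5 and $t\alpha_t\to1$ give the matching lower bound.

The second limit follows from $v_J\alpha_t\le A_s(t)\le\alpha_t$, because $v_{J(s)}\to1$ as $s\downarrow1$. If $s>\sqrt2$, then $v_J=0$, and the choice $j=t$ gives exponential decay. ∎

The first steps of the staircase are as follows.

| Slack $s$ | $J(s)$ | $\lim_t tA_s(t)$ |
|---|---|---|
| $s>2^{1/2}$ | 0 | $0$ |
| $2^{1/4}<s\le2^{1/2}$ | 1 | $1/e\approx0.368$ |
| $2^{1/6}<s\le2^{1/4}$ | 2 | $\approx0.531$ |
| $2^{1/8}<s\le2^{1/6}$ | 3 | $\approx0.626$ |

The values increase to $1$ as $s\downarrow1$. At $s=1$ no finite amplification constant exists, by Proposition 3.

## 7 Conclusion

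Counting the centers that force a label turns an agreement certificate into an error guarantee. With random queries, depth $t$ gives expected error at most $1/t$ for every labeling and every head. Any fixed slack gives limiting error at most $(1+1/t)R^*$ in every separable metric space. In Hilbert space, the sharp coefficient of $R^*/t$ in the added error changes at each slack $2^{1/(2j)}$.

We have not determined $A_s(t)$ when $s$ and $t$ are both fixed, or its exact exponential rate for $s>\sqrt2$. Our coverage guarantee is limited to noiseless Euclidean distributions with a density, and we have not measured the depths that trained heads attain on real pools.

**Generative AI use disclosure.** This manuscript, including its proofs, was written by an AI system.
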